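\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\BMO}{\mathcal{H}_{\mathrm{BMO}}}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
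\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\emph{$\triangleright$ #1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{The limits of universal market completion\\ under relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the equilibrium model of Bielagk, Lionnet and dos Reis with entropic agents, a Black--Scholes stock and one Brownian external risk factor, a single bounded monotone derivative completes the market at all times, whatever the endowments and the concern rates. We show that this is confined to one factor. We consider finite menus of Lipschitz, piecewise $C^1$ payoffs. A menu is called universal if its equilibrium volatility with respect to the external factors has full rank at every time before maturity and in every state, for all smooth bounded Markovian endowments.

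With $d\ge2$ factors no bounded menu is universal, and a menu written on the external factors alone is universal if and only if it statically replicates all forward contracts. For each menu so excluded there are endowments for which, in any complete equilibrium, every agent's position is almost surely not square integrable in time. If the total endowment is known, a bounded menu that serves all its distributions among the agents exists if and only if the concern rates are equal. For endowments that do not depend on the stock, $d+1$ bounded payoffs suffice, whereas any $d$ smooth bounded payoffs on the external factors with nonsingular Jacobian can lead to positions that almost surely blow up before maturity.
\end{abstract}

\section{Introduction}

Whoever designs a weather derivative has to fix its payoff without knowing much about the agents who will trade it. Its price, and hence its usefulness for hedging, is then determined by these very agents. For one external risk factor this causes no difficulty. Continuing \cite{HM07} and \cite{HPR10}, Bielagk, Lionnet and dos Reis \cite{BLR17} study agents who trade a stock and a derivative and who compare their gains with those of their peers. Their general theory assumes that the volatility $\kappa^R$ of the derivative with respect to the external factor never vanishes. For entropic agents with Markovian endowments, \cite[Theorem 5.5]{BLR17} verifies this for every regular bounded payoff with non-vanishing slope in the external factor. The condition involves neither the endowments, nor the risk tolerances, nor the concern rates.

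In this paper we ask how far that theorem extends when there are $d\ge2$ external factors, say temperature and rainfall. The designer may list any finite number of derivatives. We call such a menu \emph{universal} if the matrix $\kappa^R$ has rank $d$ at all times and in all states, for all smooth bounded Markovian endowments.

The literature on endogenous completeness mostly concerns a weaker property, namely full rank \emph{almost everywhere}. This is obtained from analyticity in \cite{AR08}, \cite{HMT12}, \cite{RH13}, \cite{KP14} and \cite{Sch17}; see also \cite{KP19} for a density result without Markov structure, and \cite{ESX22} for almost everywhere non-degeneracy of a single stock in an incomplete market. Full rank almost everywhere makes claims replicable. It does not control the number of contracts needed, because positions are found by inverting $\kappa^R$. Closest to our question is the work of Diasakos \cite{Dia21}, who computes price volatilities in Brownian economies in closed form and derives conditions for completeness that apply to general pricing kernels. We are not aware of an earlier characterization of universal menus, or of a lower bound on their size beyond the trivial one, $d$.

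\textbf{Methodology and content of the paper.}
As in \cite{BLR17}, a weighted representative agent determines the pricing measure. Our positive result, on forward contracts, comes from a matrix Riccati identity. For the negative result we use endowments that pin the terminal value of the external factors to a point selected by the terminal stock price. A resolvent computation shows that the initial volatility is then close to a positive combination of gradients of the payoffs, taken at points and in directions that we can choose. Brouwer's theorem makes it exactly degenerate, unless the menu spans a monotone ridge function in every direction.

The scheme of a high-contrast limit followed by a topological argument is used by Alberti, Bal and Di Cristo \cite{ABD17} to create critical points for elliptic equations with prescribed boundary data; see also \cite{Cap15} for Jacobians. There the coefficient of the equation is free. Here it is generated by the equilibrium and can be steered only through the terminal condition of a nonlinear equation.

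\textbf{Findings.}
All results are for entropic agents, constant market coefficients, and the payoffs and endowments of Assumption \ref{ass:data}. Let $d\ge 2$.

No finite menu of bounded derivatives is universal, and a menu written on the external factors is universal exactly when it spans the forwards (Theorem \ref{thm:main}). With forwards the derivative positions are bounded. With any of the excluded menus there are endowments for which they are almost surely not square integrable in time in any complete equilibrium. For $d=1$ the same method shows that monotonicity of some portfolio is necessary as well as sufficient (Corollary \ref{cor:one}).

Performance concerns are what makes universality the relevant requirement. With equal concern rates, in particular with none, a designer who knows the total endowment can list $d$ bounded derivatives that work however it is distributed. If two concern rates differ, by however little, no finite bounded menu does, even when the total endowment is zero (Corollary \ref{cor:concern}). Excluding a nowhere dense set of endowments does not help as long as the menu has fewer derivatives than there are agents (Corollary \ref{cor:open}).

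If the endowments do not depend on the stock, $d+1$ bounded derivatives suffice (Proposition \ref{prop:plusone}). The direct analogue of the condition in \cite{BLR17}, namely $d$ smooth bounded payoffs with nonsingular Jacobian, fails even then: there are endowments for which a unique complete equilibrium exists and all derivative positions almost surely blow up before maturity (Theorem \ref{thm:blowup}). For two arctangent payoffs, avoiding degeneracy takes caps that are exponentially large in the size of the endowments (Proposition \ref{prop:caps}).

None of this contradicts the almost everywhere results above, since we do not claim degeneracy on a set of times of positive measure.

\textbf{Organization of the paper.}
Section \ref{sec:model} sets up the model. Section \ref{sec:eq} identifies the equilibrium and treats forwards. Section \ref{sec:main} contains the main theorem and its consequences for the concern rates. Section \ref{sec:nostock} studies endowments without stock exposure, and Section \ref{sec:concl} concludes. Standard facts are collected in the appendix.

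\section{The model}\label{sec:model}

We use the entropic model of \cite[Section 5]{BLR17}, with $d$ external factors and $m$ derivatives in zero net supply. The set of agents is $\bA=\{1,\dots,N\}$ with $N\ge2$, the horizon is $T$ and the interest rate is zero.

\subsection{The market}

\subsubsection*{Risk factors}

Let $W=(W^S,W^R)$ be a Brownian motion in $\bR\times\bR^d$ under $\bP$, with augmented filtration $(\cF_t)$. For constants $\theta^S\in\bR$ and $\sigma^S,s_0>0$, the stock price is
\[
S_t=s_0\exp\big(\sigma^SX_t-\tfrac12(\sigma^S)^2t\big),\qquad X_t:=W^S_t+\theta^St .
\]
The external factors are $R=W^R$. An initial value, a constant drift and a constant invertible volatility matrix can be absorbed in the payoffs by an affine change of variable. We write payoffs as functions of $(x,r)=(X_T,R_T)$. The symbols $\nabla$ and $\nabla^2$ refer to the variable $r$ only, while $\Delta$ is the Laplacian in $(x,r)$.

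\subsubsection*{Endowments and the menu of derivatives}

Let $\cC$ be the space of smooth functions on $\bR\times\bR^d$ that are bounded together with all their derivatives, with the topology of uniform convergence of each derivative.

\begin{assumption}[Standing assumption]\label{ass:data}
The endowments are $H^a=h^a(X_T,R_T)$ with $h^a\in\cC$. The derivatives pay $h(X_T,R_T)$, where the \emph{menu} $h:\bR\times\bR^d\to\bR^m$ is continuous, $h(\cdot,0)$ is bounded, $h$ is Lipschitz in $r$ uniformly in $x$, and $\nabla h$ exists and is continuous on an open set $O$ of full Lebesgue measure.
\end{assumption}

This covers the payoffs of \cite[Assumption 5.1]{BLR17}, as well as calls, puts and spreads on baskets of external factors. The \emph{forwards} are the menu $\id(r)=r$. We say that $h$ \emph{spans the forwards} if $Ah(x,r)-r$ is constant for some matrix $A\in\bR^{d\times m}$.

\subsubsection*{Prices and strategies}

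A market price of risk is a process $\theta=(\theta^S,\theta^R)\in\BMO$ (see the appendix). It defines the measure $\bP^\theta$ under which $X$ and $W^{\theta,R}=W^R+\int\theta^R\ud t$ form a Brownian motion. The prices $B_t=\bE^\theta[h(X_T,R_T)|\cF_t]$ satisfy
\[
\ud B_t=\kappa^S_t\,\ud X_t+\kappa^R_t\,\ud W^{\theta,R}_t,\qquad \kappa^R_t\in\bR^{m\times d}.
\]
Agent $a$ holds $\pi^{a,1}\in\bR$ shares and $\pi^{a,2}\in\bR^m$ derivatives, and gains
\[
V^a_t=\int_0^t\big(\pi^{a,1}\sigma^SS+\pi^{a,2}\cdot\kappa^S\big)\,\ud X+\int_0^t(\pi^{a,2})^\top\kappa^R\,\ud W^{\theta,R}.
\]
A predictable strategy is \emph{admissible} if $\bE^\theta\langle V^a\rangle_T<\infty$.

\subsection{Preferences and equilibrium}

Agent $a$ has risk tolerance $\gamma_a>0$ and concern rate $\lambda^a\in[0,1]$, where $\prod_a\lambda^a<1$. With $\tl^a=\lambda^a/(N-1)$, she minimizes
\[
\rho^a_0(\xi^a)=\gamma_a\ln\bE\big[\exp(-\xi^a/\gamma_a)\big],\qquad \xi^a=H^a+V^a_T-\tl^a\sum_{b\ne a}V^b_T .
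\]

\begin{definition}[Complete equilibrium]
A \emph{complete equilibrium} consists of a market price of risk and admissible strategies such that each strategy is optimal given the others and, $\bP\otimes Leb$-a.e., $\sum_a\pi^{a,2}=0$ and $\rank\kappa^R=d$.
\end{definition}

\section{The equilibrium and its volatility}\label{sec:eq}

\subsection{The representative agent}

Take the weights of \cite{BLR17}, that is, $w^a$ proportional to $(1+\tl^a)^{-1}$ with $\sum_aw^a=1$, and put $\gamma_R=\sum_aw^a\gamma_a$. We describe the endowments by
\begin{equation}\label{eq:phipsi}
\phi:=-\frac1{\gamma_R}\sum_aw^ah^a,\qquad \psi^a:=-\frac{h^a+\gamma_a\phi}{1+\tl^a}.
\end{equation}
Then $\sum_a\psi^a=0$. Conversely, any $\phi\in\cC$ and any $\psi^a\in\cC$ with zero sum arise in this way, from the endowments
\begin{equation}\label{eq:inverse}
h^a=-\gamma_a\phi-(1+\tl^a)\psi^a .
\end{equation}
We shall see that $\phi$ determines the prices and $\psi^a$ the trades. Let $u$ solve
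\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\Delta u+\tfrac12|\nabla u|^2=0,\qquad u(T,\cdot)=\phi,
\end{equation}
and let $\bQ=\bP^\theta$ for $\theta^R_t=-\nabla u(t,X_t,R_t)$. Under $\bQ$,
\begin{equation}\label{eq:sde}
\ud R_t=\nabla u(t,X_t,R_t)\,\ud t+\ud\beta_t,
\end{equation}
where $(X,\beta)$ is a Brownian motion. For a payoff $f$ we set
\[
v_f(t,x,r):=\bE^\bQ_{t,x,r}[f(X_T,R_T)],\qquad \kappa_f:=\nabla v_f,
\]
with one row of $\kappa_f$ for each component of $f$. We abbreviate $\kappa_f(0):=\kappa_f(0,0,0)$ and write $\kappa^\phi_f$ when $\phi$ varies. By Lemma \ref{lem:base},
\begin{equation}\label{eq:flow}
\kappa_f(t,x,r)=\bE^\bQ_{t,x,r}\big[\nabla f(X_T,R_T)J_T\big],\qquad \dot J_s=\nabla^2u(s,X_s,R_s)J_s,\quad J_t=I .
\end{equation}

The next result is the entropic case of \cite[Theorem 4.5]{BLR17}, for general $d$ and $m$.

\begin{proposition}\label{prop:eq}
A complete equilibrium exists if and only if $\rank\kappa_h=d$ Lebesgue-a.e. In every complete equilibrium $\bP^\theta=\bQ$, $\kappa^R_t=\kappa_h(t,X_t,R_t)$ and
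\begin{equation}\label{eq:positions}
(\pi^{a,2}_t)^\top\kappa_h(t,X_t,R_t)=\kappa_{\psi^a}(t,X_t,R_t)\qquad\bP\otimes Leb\text{-a.e.}
\end{equation}
If the rank condition holds, any predictable solutions of \eqref{eq:positions} with zero sum are the derivative positions of exactly one complete equilibrium.
\end{proposition}

\begin{proof}
It\^o's formula and \eqref{eq:pde} give
\begin{equation}\label{eq:density}
\ln\frac{\ud\bQ}{\ud\bP}=\phi(X_T,R_T)-\int_0^T(\theta^S+\partial_xu)\,\ud X+\text{const}.
\end{equation}
With $\bar V=\sum_bV^b$ we have $\xi^a=H^a+(1+\tl^a)V^a_T-\tl^a\bar V_T$. Under market clearing, $\bar V$ is an integral against $X$.

\step{Necessity.} Consider a complete equilibrium. Agent $a$ can achieve $\xi^a=H^a$, so her minimal risk is finite. She can add to her gains any bounded variable with zero $\bP^\theta$-mean. The first order condition yields
\begin{equation}\label{eq:foc}
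\xi^a=-\gamma_a\ln\frac{\ud\bP^\theta}{\ud\bP}+\text{const}.
\end{equation}
Let $D$ be the density process of $\bP^\theta$ with respect to $\bQ$. It is the stochastic exponential of $\int\nu\cdot\ud\beta$, where $\nu=-\theta^R-\nabla u\in\BMO$. Since $w^a(1+\tl^a)$ does not depend on $a$, summing \eqref{eq:foc} with the weights $w^a$ and using \eqref{eq:density} gives $\ln D_T=c+\int_0^Ty\,\ud X$ for some $c\in\bR$ and $y\in L^2(\bP^\theta\otimes Leb)$. Put $Y_t=c+\int_0^ty\,\ud X-\ln D_t$, so that $Y_T=0$. Computing under $\bP^\theta$,
\[
Y_t=\tfrac12\,\bE^\theta\Big[\int_t^T|\nu_s|^2\ud s\,\Big|\,\cF_t\Big],
\]
so $Y$ is nonnegative and bounded. Under $\bQ$ it is a local martingale plus $\frac12\int|\nu|^2\ud s$. Being bounded, it is a $\bQ$-submartingale, and so $Y\le0$. Hence $\nu=0$ and $\bP^\theta=\bQ$. Comparing the integrands against $\beta$ in \eqref{eq:foc} gives \eqref{eq:positions}. The rank condition follows because the law of $(X_t,R_t)$ is equivalent to Lebesgue measure for $t>0$.

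\step{Sufficiency.} Under the rank condition, \eqref{eq:positions} has solutions with zero sum, for instance $\kappa_h(\kappa_h^\top\kappa_h)^{-1}\kappa_{\psi^a}^\top$. For any such solutions and $\bP^\theta=\bQ$, the two sides of \eqref{eq:foc} have the same integrand against $\beta$. The integrand $y^a$ of $V^a$ against $X$ can be chosen freely through $\pi^{a,1}$. Equation \eqref{eq:foc} prescribes $(1+\tl^a)y^a-\tl^a\sum_by^b$ to be a given element of $L^2(\bQ\otimes Leb)$. This linear system has a unique solution because $\sum_a\tl^a/(1+\tl^a)<1$. The resulting strategies are admissible and satisfy \eqref{eq:foc}. A deviation adds to $\xi^a$ a variable $G$ with $\bE^\bQ G=0$. It changes the risk by $\gamma_a\ln\bE^\bQ[\exp(-G/\gamma_a)]$, which is nonnegative by Jensen's inequality.
\end{proof}

By \eqref{eq:foc}, the minimized risks are $-\bE^\bQ[H^a+\gamma_a\ln(\ud\bQ/\ud\bP)]$. They are the same for all menus that admit a complete equilibrium, so they do not register the explosions found below.

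\begin{definition}[Universal menu]
A menu $h$ is \emph{universal} if $\rank\kappa^\phi_h=d$ everywhere on $[0,T)\times\bR\times\bR^d$ for every $\phi\in\cC$.
\end{definition}

By \eqref{eq:inverse}, this is the same as asking for full rank for all endowments, with any fixed risk tolerances and concern rates.

\subsection{An example: forward contracts}

\begin{proposition}\label{prop:fwd}
For every $\phi\in\cC$ the matrix $\kappa_{\id}$ is symmetric, and there is $c>0$ such that $\kappa_\id\ge cI$ everywhere.
\end{proposition}

When $\phi$ does not depend on $x$, the inequality $\kappa_\id\ge0$ is Hamilton's matrix Harnack inequality \cite{Ham93}, and the computation below is familiar from the F\"ollmer process, see e.g.\ \cite{EM20}.

\begin{proof}
Let $\cL=\partial_t+\frac12\Delta+\nabla u\cdot\nabla$. Differentiating \eqref{eq:pde} gives
\begin{equation}\label{eq:riccati}
\cL\nabla u=0,\qquad \cL\nabla^2u=-(\nabla^2u)^2 .
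\end{equation}
The drift in \eqref{eq:sde} is therefore a bounded martingale. Thus $v_\id=r+(T-t)\nabla u$ and $\kappa_\id=I+(T-t)\nabla^2u$. The second identity in \eqref{eq:riccati} becomes $\cL\big((T-t)\kappa_\id\big)=-\kappa_\id^2$, whence
\[
(T-t)\,\kappa_\id(t,x,r)=\bE^\bQ_{t,x,r}\int_t^T\kappa_\id^2(s,X_s,R_s)\,\ud s .
\]
The integrand is positive semidefinite. As $\nabla^2u$ is bounded, it is at least $I/4$ for $s\ge T-\delta$, for some $\delta\in(0,T]$. We may take $c=\delta/(4T)$.
\end{proof}

Once $\phi$ is known, the forwards can be capped. Define the bounded menu
\[
F_L(r):=\big(L\arctan(r^i/L)\big)_{i=1,\dots,d}.
\]

\begin{corollary}\label{cor:cap}
For every $\phi\in\cC$ and all sufficiently large $L$, the matrix $\kappa^\phi_{F_L}$ is invertible everywhere.
\end{corollary}

\begin{proof}
The function $s\mapsto\ln(1+s^2/L^2)$ has Lipschitz constant $1/L$, so in operator norm
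\begin{equation}\label{eq:cap}
\big|\nabla F_L(r)^{-1}\nabla F_L(y)-I\big|\le\exp(|y-r|/L)-1 .
\end{equation}
Both $J_T$ and the drift of $R$ are bounded. By \eqref{eq:flow}, $\nabla F_L(r)^{-1}\kappa_{F_L}(t,x,r)$ converges uniformly to $\kappa_\id(t,x,r)$ as $L\to\infty$. Proposition \ref{prop:fwd} concludes.
\end{proof}

\section{Universal menus}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\ge2$. Fix the agents' risk tolerances and concern rates, and a menu $h$ as in Assumption \ref{ass:data}.
\begin{enumerate}[i)]
\item If $h$ spans the forwards, then it is universal, and for all endowments in $\cC$ there is a complete equilibrium with bounded derivative positions.
\item Suppose that $h$ is bounded, or that $h$ depends on $r$ only and does not span the forwards. Then $h$ is not universal. More precisely, there are endowments in $\cC$ for which $\rank\kappa_h(0)<d$ and every complete equilibrium, if there is one, satisfies
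\[
\int_0^\eps|\pi^{a,2}_t|^2\,\ud t=\infty\quad\bP\text{-a.s., for all }a\in\bA\text{ and }\eps\in(0,T].
\]
\end{enumerate}
\end{theorem}

The number of derivatives is arbitrary, and a bounded menu may depend on the stock. The endowments in ii) will not depend on $x$ for large $|x|$. They therefore have bounded derivatives as functions of $(S_T,R_T)$ too, as required in \cite{BLR17}.

We prepare the proof with a construction of endowments and a necessary condition for universality. Both hold for every $d\ge1$.

\subsection{Pinning the external factors}

In this subsection and the next we solve \eqref{eq:sde} for all $\phi$ on one probability space, which carries a Brownian motion $(X,\beta)$ and its augmented filtration. We denote its probability, expectation and $L^2$-norm by $\bQ$, $\bE$ and $\|\cdot\|$, and we start from $(t,x,r)=(0,0,0)$.

Fix $e\in\bR^d\setminus\{0\}$, disjoint compact intervals $I_1,\dots,I_n$, and let $I_0$ be the complement of their union. Fix also points $r_0,\dots,r_n\in\bR^d$ and symmetric positive definite matrices $K_0,\dots,K_n$. For $q=(q_0,\dots,q_n)$ in the box $\mathcal B=\{1\}\times[\frac12,2]^n$, define the random variables
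\[
\zeta:=r_j,\qquad K_q:=q_jK_j\qquad\text{on }\{X_T\in I_j\}.
\]

\begin{lemma}\label{lem:pin}
For every $\delta>0$ there are $k>0$ and $\phi_0,\dots,\phi_n\in\cC$, independent of $x$ for large $|x|$, such that for all $q\in\mathcal B$ the processes associated with $\phi=\sum_jq_j\phi_j$ satisfy
\begin{equation}\label{eq:pin}
\|R_T-\zeta\|+\|kT\,J_Te-K_q^{-1}e\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
\step{Equations for the terminal values.} On $L^2(\cF_T;\bR^d)$ consider the self-adjoint operator
\[
\cT\xi:=\int_0^T\bE[\xi|\cF_t]\,\ud t,\qquad\text{for which}\qquad\langle\xi,\cT\xi\rangle=\int_0^T\big\|\bE[\xi|\cF_t]\big\|^2\ud t .
\]
We have $0\le\cT\le T$ and $\cT e=Te$. Moreover $\cT$ is injective, because $\bE[\xi|\cF_t]\to\xi$ as $t\uparrow T$.

By \eqref{eq:riccati}, the solution of \eqref{eq:sde} started at $r$ satisfies $R_T=r+\beta_T+\cT\nabla\phi(X_T,R_T)$. Its difference quotients in $r$ are bounded and converge almost surely, hence in $L^2$. At $r=0$ we obtain, for $U:=J_Te$,
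\begin{equation}\label{eq:static}
R_T=\beta_T+\cT\big[\nabla\phi(X_T,R_T)\big],\qquad U=e+\cT\big[\nabla^2\phi(X_T,R_T)U\big].
\end{equation}

\step{A quadratic model.} We first solve \eqref{eq:static} with $-\frac k2(r-\zeta)^\top K_q(r-\zeta)$ in place of $\phi(X_T,r)$:
\[
\bar R=\beta_T-k\cT K_q(\bar R-\zeta),\qquad \bar U=e-k\cT K_q\bar U .
\]
The operator $\cT K_q$ is self-adjoint, nonnegative and injective for the scalar product $\langle\xi,K_q\xi'\rangle$, whose norm is equivalent to $\|\cdot\|$ uniformly in $q$. By the spectral theorem, the resolvents $G_{k,q}=(1+k\cT K_q)^{-1}$ are bounded uniformly in $(k,q)$ and converge strongly to zero as $k\to\infty$. Since $Te=\cT K_q(K_q^{-1}e)$, we find
\begin{equation}\label{eq:resolvent}
\bar R-\zeta=G_{k,q}(\beta_T-\zeta),\qquad kT\,\bar U-K_q^{-1}e=-G_{k,q}K_q^{-1}e .
\end{equation}
The identity
\[
G_{k,q}-G_{k,q'}=(1-G_{k,q})K_q^{-1}(K_{q'}-K_q)G_{k,q'}
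\]
shows that the right-hand sides of \eqref{eq:resolvent} are Lipschitz in $q$, uniformly in $k$. They therefore tend to zero uniformly on $\mathcal B$. We fix $k$ such that $(\bar R,\bar U)$ satisfies \eqref{eq:pin} with $\delta/2$ for all $q\in\mathcal B$.

\step{Smooth bounded endowments.} Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $l\in\mathbb N$ put
\[
\chi_l(s):=\int_0^s\vartheta\big(\ln(1+y)/l\big)\,\ud y .
\]
Then $\chi_l(s)=s$ for $s\le\exp(l)-1$, $\chi_l$ is eventually constant, $0\le\chi_l'\le1$, and $s|\chi_l''(s)|\le C/l$. For large $l$ and $j\ge1$, let $g^l_j:\bR\to[0,1]$ be smooth, equal to $1$ on $I_j$ and supported within distance $1/l$ of it. Put $g^l_0=1-\sum_{j\ge1}g^l_j$. We define elements of $\cC$ by
\[
\phi^l_j(x,r):=-g^l_j(x)\,\chi_l\big(\Phi_j(r)\big),\qquad \Phi_j(r):=\tfrac k2(r-r_j)^\top K_j(r-r_j).
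\]
Since $\Phi_j$ is convex and $|\nabla\Phi_j|^2\le C\Phi_j$, the function $\phi^l=\sum_jq_j\phi^l_j$ satisfies
\[
|\nabla\phi^l|\le C(1+|r|),\qquad -CI\le\nabla^2\phi^l\le\frac Cl\,I,
\]
with $C$ independent of $l$ and $q$. We take $l\ge2CT$ from now on.

\step{Stability.} Let $\Gamma$ be a bounded random symmetric matrix with $\Gamma\le I/(2T)$. We claim that for $\xi,\xi_0\in L^2$,
\begin{equation}\label{eq:stab}
\xi=\xi_0+\cT\Gamma\xi\qquad\Longrightarrow\qquad\|\xi\|\le\big(1+2T\|\Gamma\|_\infty\big)\|\xi_0\| .
\end{equation}
Indeed, let $y=\xi-\xi_0=\cT\Gamma\xi$. From $\cT^2\le T\cT$ we get
\[
\|y\|^2\le T\langle y,\Gamma\xi\rangle\le\tfrac12\|y\|^2+T\|\Gamma\|_\infty\|y\|\,\|\xi_0\|,
\]
which proves \eqref{eq:stab}.

Suppose that, for infinitely many $l$, \eqref{eq:pin} fails for $\phi^l=\sum_jq^l_j\phi^l_j$ with some $q^l\in\mathcal B$. Along a subsequence $q^l\to q$. Let $(R^l_T,U^l)$ be associated with $\phi^l$, and $(\bar R,\bar U)$ with the quadratic model at $q$. If $\Gamma^l$ is the average of $\nabla^2\phi^l(X_T,\cdot)$ over the segment from $\bar R$ to $R^l_T$, then
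\[
R^l_T-\bar R=\cT\big[\nabla\phi^l(X_T,\bar R)+kK_q(\bar R-\zeta)\big]+\cT\Gamma^l(R^l_T-\bar R).
\]
The first term tends to zero in $L^2$ by dominated convergence, so $R^l_T\to\bar R$ by \eqref{eq:stab}. In particular $R^l_T$ is bounded in probability, and hence $\widehat\Gamma^l:=\nabla^2\phi^l(X_T,R^l_T)\to-kK_q$ in probability. Applying \eqref{eq:stab} to
\[
U^l-\bar U=\cT\big[(\widehat\Gamma^l+kK_q)\bar U\big]+\cT\widehat\Gamma^l(U^l-\bar U)
\]
gives $U^l\to\bar U$. The left-hand side of \eqref{eq:pin} thus converges to a number not exceeding $\delta/2$, a contradiction. So $\phi_j=\phi^l_j$ works for large $l$.
\end{proof}

\subsection{A necessary condition}

We say that $h$ is \emph{monotone along} $e\ne0$ if there is a portfolio $\alpha\in\bR^m$ with
\begin{equation}\label{eq:ridge}
\alpha\cdot h(x,r)=f(x,e\cdot r),
\end{equation}
where $f(x,\cdot)$ is nondecreasing for every $x$ and nonconstant for some $x$. Let $\cV\subset\bR^m$ be the span of the columns of the matrices $\nabla h(x,r)$, $(x,r)\in O$. By \eqref{eq:flow}, $\kappa_h(0)e\in\cV$ for every $\phi$.

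\begin{proposition}\label{prop:key}
Suppose that $h$ is not monotone along $e$. Then there are $\eta,c>0$ and an affine map $p\mapsto\phi(p)$ from $\cV$ to $\cC$ such that
\begin{equation}\label{eq:degree}
\big|c\,\kappa_h^{\phi(p)}(0)e-p\big|\le\eta/2\qquad\text{for all }p\in\cV\text{ with }|p|\le\eta .
\end{equation}
Consequently $\kappa^{\phi(p)}_h(0)e=0$ for some $p$.
\end{proposition}

\begin{proof}
Given \eqref{eq:degree}, the map $p\mapsto p-c\,\kappa_h^{\phi(p)}(0)e$ sends the closed ball of radius $\eta$ in $\cV$ into itself. It is continuous by Lemma \ref{lem:base}, so the last claim follows from Brouwer's theorem. To prove \eqref{eq:degree} we may assume $\cV\ne\{0\}$.

\step{Gradients that cancel.} The set
\[
\cG:=\big\{\nabla h(x,r)y:\ (x,r)\in O,\ y\cdot e>0\big\}
\]
spans $\cV$. We claim that the convex cone it generates is all of $\cV$. Otherwise there is $\alpha\in\cV\setminus\{0\}$ with $\alpha\cdot z\ge0$ for all $z\in\cG$. Then $\nabla(\alpha\cdot h)$ is a nonnegative multiple of $e$ at each point of $O$. It is not identically zero, since $\alpha$ is not orthogonal to $\cV$. By Fubini's theorem and the Lipschitz property, $\alpha\cdot h(x,\cdot)$ is a nondecreasing function of $e\cdot r$ for almost every $x$, and by continuity for every $x$. So $h$ is monotone along $e$, contrary to the hypothesis.

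Choose a basis of $\cV$ in $\cG$, and write minus its sum as a positive combination of elements of $\cG$. As $\cG$ is invariant under positive scaling, we obtain
\[
z_j=\nabla h(x_j,r_j)y_j\in\cG,\quad j=1,\dots,n,\qquad\text{spanning }\cV,\qquad\sum_{j=1}^nz_j=0 .
\]
Take linear forms $\ell_j$ on $\cV$ with $\sum_j\ell_j(p)z_j=p$, and put $q_0(p)=1$ and $q_j(p)=1-\ell_j(p)$. Then $\sum_{j\ge1}z_j/q_j(p)=p+O(|p|^2)$. We fix $\eta$ so small that, for $|p|\le\eta$,
\begin{equation}\label{eq:linear}
q(p)\in\mathcal B\qquad\text{and}\qquad\Big|\sum_{j=1}^n\frac{z_j}{q_j(p)}-p\Big|\le\frac\eta4 .
\end{equation}

\step{Choice of the endowments.} Let $\eps>0$. Choose disjoint compact intervals $I_j$ of positive length, so close to $x_j$ that $I_j\times\{r_j\}\subset O$ and $|\nabla h(x,r_j)y_j-z_j|\le\eps$ on $I_j$. They need not contain the $x_j$, which may coincide. The symmetric matrix
\[
M_j:=\frac{y_jy_j^\top}{y_j\cdot e}+I-\frac{ee^\top}{|e|^2}
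\]
is positive definite and $M_je=y_j$. Apply Lemma \ref{lem:pin} with $K_j=\bQ(X_T\in I_j)M_j^{-1}$ for $j\ge1$, $K_0=I/\eps$ and $r_0=0$. By \eqref{eq:flow},
\begin{align*}
kT\,\kappa_h(0)e-\sum_{j=1}^n\frac{z_j}{q_j}
&=\bE\big[\nabla h(X_T,R_T)(kTJ_Te-K_q^{-1}e)\big]
+\eps\,\bE\big[\mathbf 1_{\{X_T\in I_0\}}\nabla h(X_T,R_T)e\big]\\
&\quad+\sum_{j=1}^n\frac1{q_j}\Big(\bE\big[\nabla h(X_T,R_T)y_j\,\big|\,X_T\in I_j\big]-z_j\Big).
\end{align*}
The first two terms are at most $C\delta$ and $C\eps|e|$ in norm, where $C$ is the Lipschitz constant of $h$. The function $\nabla h$ is bounded, and uniformly continuous near $I_j\times\{r_j\}$. By \eqref{eq:pin}, the last term is therefore at most $2n\eps+o(1)$ as $\delta\to0$, uniformly in $q$. Choosing first $\eps$ and then $\delta$, we make the total at most $\eta/4$. Together with \eqref{eq:linear} this gives \eqref{eq:degree} for $c=kT$ and $\phi(p)=\sum_{j=0}^nq_j(p)\phi_j$.
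\end{proof}

For one factor this shows that the condition of \cite[Theorem 5.5]{BLR17} is optimal, up to strictness.

\begin{corollary}\label{cor:one}
For $d=1$, a menu is universal if and only if it is monotone along $e=1$.
\end{corollary}

\begin{proof}
Necessity is Proposition \ref{prop:key}. Conversely, \eqref{eq:ridge} and continuity imply that $\nabla(\alpha\cdot h)$ is nonnegative, and positive on a set of positive measure. Since $J_T>0$ when $d=1$, \eqref{eq:flow} gives $\alpha\cdot\kappa_h>0$.
\end{proof}

\subsection{Several external factors}

For $d\ge2$ there are infinitely many directions and only finitely many payoffs. The differencing argument below is classical in the theory of ridge functions, see \cite{Pin15}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\step{Proof of i).} If $Ah-\id$ is constant, then $A\kappa_h=\kappa_\id$. By Proposition \ref{prop:fwd}, $h$ is universal, and the positions $\pi^{a,2}=A^\top\kappa_\id^{-1}\kappa_{\psi^a}^\top$ are bounded. They have zero sum and solve \eqref{eq:positions}.

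\step{Proof of ii): a direction without monotonicity.} Choose pairwise non-parallel vectors $e_0,\dots,e_m\in\bR^d$. If $h$ depends on $r$ only and does not span the forwards, the vectors $e$ for which $e\cdot r$ lies in the span of $1$ and the components of $h$ form a proper subspace. In that case we choose all $e_i$ outside it.

Suppose that $h$ is monotone along every $e_i$, with $\alpha_i\cdot h=f_i(x,e_i\cdot r)$. The $m+1$ vectors $\alpha_i\in\bR^m$ are linearly dependent. After relabelling,
\[
f_0(x,e_0\cdot r)=\sum_{i=1}^mc_if_i(x,e_i\cdot r).
\]
For $i\ge1$ pick $y_i$ with $e_i\cdot y_i=0$ and $e_0\cdot y_i=1$. Taking successive differences in $r$ with increments $sy_1,\dots,sy_m$ annihilates the right-hand side. Hence the $m$-th differences of $f_0(x,\cdot)$ vanish for every step $s$. A continuous function with this property is a polynomial, and a Lipschitz polynomial is affine. So for some $x$ the function $f_0(x,\cdot)$ is affine with nonzero slope. This is impossible if $h$ is bounded, and in the other case it contradicts the choice of $e_0$.

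Thus $h$ is not monotone along some $e$. Proposition \ref{prop:key} provides $\phi\in\cC$ with $\kappa_h(0)e=0$.

\step{Proof of ii): the positions.} By Corollary \ref{cor:cap}, some component $f$ of some $F_L$ has $\kappa_f(0)e\ne0$. Take nonzero numbers $n^a$ with zero sum, put $\psi^a=n^af$, and define the endowments by \eqref{eq:inverse}. In a complete equilibrium, \eqref{eq:positions} gives
\[
\pi^{a,2}_t\cdot\kappa_h(t,X_t,R_t)e=n^a\kappa_f(t,X_t,R_t)e .
\]
Both $\kappa_h$ and $\kappa_f$ are smooth near the origin, and $\kappa_he$ vanishes there. Hence there is $c>0$ such that, almost surely, $|\pi^{a,2}_t|\ge c/(t+|W_t|)$ for almost all sufficiently small $t$. By the law of the iterated logarithm, $(t+|W_t|)^2\le Ct\ln\ln(1/t)$ for small $t$. The reciprocal of this bound is not integrable at $0$.
\end{proof}

\subsection{The role of the concern rates}

A designer may well know the total exposure of the market without knowing who bears it. Whether this is enough depends on the concern rates alone.

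\begin{corollary}\label{cor:concern}
Let $d\ge2$. Fix the risk tolerances, the concern rates and $\bar h\in\cC$. The following are equivalent.
\begin{enumerate}[i)]
\item There is a bounded menu $h$ with $\rank\kappa_h=d$ everywhere, for all endowments in $\cC$ with $\sum_ah^a=\bar h$.
\item All concern rates are equal.
\end{enumerate}
In that case $d$ derivatives suffice.
\end{corollary}

\begin{proof}
Let $\bar\gamma=\sum_a\gamma_a$. By \eqref{eq:inverse}, the constraint on the endowments reads $\bar h=-\bar\gamma\phi-\sum_a\tl^a\psi^a$. If the concern rates are equal, it forces $\phi=-\bar h/\bar\gamma$, and Corollary \ref{cor:cap} applies. Otherwise there are numbers $n^a$ with $\sum_an^a=0$ and $\sum_a\tl^an^a=1$. Every $\phi\in\cC$ is then compatible with the constraint, by taking $\psi^a=-n^a(\bar h+\bar\gamma\phi)$. A menu as in i) would be universal, which Theorem \ref{thm:main} excludes.
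\end{proof}

One might hope to avoid the degeneracy by assuming generic endowments. If the concern rates are unknown, this requires at least as many derivatives as agents.

\begin{corollary}\label{cor:open}
Let $d\ge2$, let $h$ be as in Theorem \ref{thm:main} ii), and assume $m<N$. Fix the risk tolerances and a nonempty open set $\Lambda\subset(0,1)^N$. There is a nonempty open set of endowment profiles in $\cC^N$, for each of which $\rank\kappa_h(0)<d$ for some vector of concern rates in $\Lambda$.
\end{corollary}

\begin{proof}
Write $\phi=-\sum_a\omega^ah^a/\gamma_a$, where $\omega^a=w^a\gamma_a/\gamma_R$ defines a point of the unit simplex. Fix $\lambda_0\in\Lambda$, with weights $\omega_0$. Every $\omega$ in a neighbourhood of $\omega_0$ in the simplex comes from some $\lambda\in\Lambda$, namely from $1+\tl^a=(1+\tl^a_0)\omega^a_0/\omega^a$.

Take $e$ from the proof of Theorem \ref{thm:main}, and $\eta$, $c$, $\phi(\cdot)$ from Proposition \ref{prop:key}. Since $\dim\cV\le N-1$, there is an injective affine map $p\mapsto\omega(p)$ that sends the ball $\{|p|\le\eta\}$ into this neighbourhood. Let $p^a$ be the image of the $a$-th vertex of the simplex under an affine left inverse, and put $h^a=-\gamma_a\phi(p^a)$. With these endowments the weights $\omega(p)$ produce $\phi(p)$. By Lemma \ref{lem:base} and compactness of the ball, \eqref{eq:degree} holds with $\eta$ in place of $\eta/2$ for the functions $\phi$ produced by the weights $\omega(p)$ and any nearby endowments. This still allows the use of Brouwer's theorem.
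\end{proof}

\section{Study of endowments without stock exposure}\label{sec:nostock}

The endowments of Section \ref{sec:main} depend on the stock. We now take $\phi=\phi(r)$. Then $\exp(u)$ solves the backward heat equation, and under $\bQ$ the law of $R_T$ given $R_t=r$ is
\[
\mu_{t,r}(\ud y)\ \propto\ \exp\Big(\phi(y)-\frac{|y-r|^2}{2(T-t)}\Big)\ud y .
\]
Let $Y$ have this law. For a payoff $f=f(r)$, differentiation in $r$ gives the standard formula (compare \cite{Dia21})
\begin{equation}\label{eq:cov}
(T-t)\,\kappa_f(t,r)=\Cov_{\mu_{t,r}}\big(f(Y),Y\big).
\end{equation}

\subsection{One extra derivative}

\begin{proposition}\label{prop:plusone}
The menu $h(r)=(1,r)/\sqrt{1+|r|^2}$ of $d+1$ bounded payoffs has $\rank\kappa^\phi_h=d$ everywhere, for every $\phi\in\cC$ that does not depend on $x$.
\end{proposition}

\begin{proof}
Let $e\ne0$, let $\bar y$ be the mean of $\mu_{t,r}$, and put $\alpha=(-e\cdot\bar y,e)$. By \eqref{eq:cov},
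\[
(T-t)\,\alpha\cdot\kappa_he=\int\frac{(e\cdot(y-\bar y))^2}{\sqrt{1+|y|^2}}\,\mu_{t,r}(\ud y)>0 .\qedhere
\]
\end{proof}

Stock exposure is therefore essential for Theorem \ref{thm:main} ii).

\subsection{As many derivatives as factors}

Without the extra derivative, degeneracy can occur on almost every path, and it is then stable under perturbation.

\begin{theorem}\label{thm:blowup}
Let $d\ge2$ and fix the risk tolerances and concern rates. Let $h=h(r)$ have $d$ components in $\cC$, with $\det\nabla h$ nowhere zero. Then there are endowments in $\cC$, independent of $x$, with the following properties.
\begin{enumerate}[i)]
\item There is a unique complete equilibrium.
\item The time $\tau=\inf\{t:\det\kappa_h(t,X_t,R_t)=0\}$ lies in $(0,T)$ almost surely. This remains true after any sufficiently small perturbation of the endowments in $\cC$, of the risk tolerances and of the concern rates.
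\item For every $a\in\bA$, the position $\pi^{a,2}$ has a continuous version on $[0,\tau)$, and $|\pi^{a,2}_t|\to\infty$ as $t\uparrow\tau$ almost surely.
\end{enumerate}
\end{theorem}

Properties i) and ii) depend on $\phi$ only. If two concern rates differ, the proof of Corollary \ref{cor:concern} shows that they can be achieved with zero total endowment.

\begin{proof}
Changing the sign of one payoff if necessary, we assume $\det\nabla h>0$. For $\mathbf r=(r_0,\dots,r_d)\in(\bR^d)^{d+1}$, let $\vol(\mathbf r)$ be the determinant with columns $(1,r_i)$, and write $h(\mathbf r)=(h(r_0),\dots,h(r_d))$.

\step{The map $h$ reverses the orientation of some simplex.} This step is a smooth version of the fundamental theorem of affine geometry. Suppose that $\vol(\mathbf r)\vol(h(\mathbf r))\ge0$ for all $\mathbf r$. Near each of its zeros $\vol$ takes both signs: perturb the points to a nondegenerate simplex and reflect it in a hyperplane containing the original points. Hence $\vol(\mathbf r)=0$ implies $\vol(h(\mathbf r))=0$. So $h$ maps each hyperplane $r+H$ into a hyperplane, which must be $h(r)+\nabla h(r)H$.

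It follows that $\nabla h(r)^{-1}\nabla^2h(r)[y,y]$ belongs to every linear hyperplane $H$ containing $y$, and so is parallel to $y$. A quadratic map $b$ with $b_i(y)y^j=b_j(y)y^i$ for all $i,j$ has the form $b(y)=2(c\cdot y)y$, because $y^i$ divides $b_i$. Therefore
\[
\partial_i\partial_jh=c_i\,\partial_jh+c_j\,\partial_ih
\]
for smooth functions $c_i$ on $\bR^d$. For $j\ne i$, comparing the coefficients of $\partial_jh$ in $\partial_j(\partial_i^2h)=\partial_i(\partial_i\partial_jh)$ gives $2c_i^2=\partial_ic_i+c_i^2$. The equation $c'=c^2$ has no nonzero solution on the whole line, so all $c_i$ vanish. Then $h$ is affine and nonconstant, which contradicts boundedness. We fix $\mathbf r$ with $\vol(\mathbf r)\vol(h(\mathbf r))<0$.

\step{Choice of $\phi$.} Let $g:\bR^d\to[0,1]$ be smooth, equal to $1$ on the balls of radius $\eps$ around the $r_i$, and to $0$ outside the balls of radius $2\eps$. We take $\eps$ small enough for the latter to be disjoint, and put
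\[
\phi:=(d+1)\ln(1/\eps)\,g .
\]
Before normalization, $\mu_{0,0}$ gives each of the larger balls a mass of order $1/\eps$, and it is Gaussian outside them. Hence there are weights $p_i$, bounded below independently of $\eps$, such that
\[
\int(1,h(y))(1,y)^\top\mu_{0,0}(\ud y)=\sum_{i=0}^dp_i\,(1,h(r_i))(1,r_i)^\top+O(\eps).
\]
The determinant of the left-hand side equals that of the covariance in \eqref{eq:cov}. Thus
\begin{equation}\label{eq:det}
T^d\det\kappa_h(0)=p_0\cdots p_d\,\vol(\mathbf r)\vol(h(\mathbf r))+O(\eps).
\end{equation}
The constants depend only on $d$, $T$ and bounds for $|r_i|$, $|h(0)|$ and $|\nabla h|$. We fix $\eps$ such that $\det\kappa_h(0)<0$.

\step{Proof of i) and ii).} By \eqref{eq:cov}, $\det\kappa_h$ is real analytic in $(t,r)$ for $t<T$. It is not identically zero, so it is nonzero almost everywhere, and Proposition \ref{prop:eq} gives i). The process $\det\kappa_h(t,X_t,R_t)$ is continuous on $[0,T]$, negative at $0$, and equal to $\det\nabla h(R_T)>0$ at $T$. So $0<\tau<T$. By Lemma \ref{lem:base} the same argument applies to all nearby $\phi\in\cC$, and $\phi$ depends continuously on the data.

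\step{Proof of iii).} Let $e$ be an $\cF_\tau$-measurable unit vector in the kernel of $\kappa_h(\tau,R_\tau)$, and take $F=F_L$ from Corollary \ref{cor:cap}. The random vector $z=\kappa_F(\tau,R_\tau)e$ does not vanish. By Fubini's theorem, Lebesgue-almost every $\alpha\in\bR^d$ satisfies $\alpha\cdot z\ne0$ almost surely. Fix such an $\alpha$ and nonzero numbers $n^a$ with zero sum. Define the endowments by \eqref{eq:inverse} with $\psi^a=n^a\,\alpha\cdot F$. On $[0,\tau)$ equation \eqref{eq:positions} has a unique solution, which is continuous, and
\[
\pi^{a,2}_t\cdot\kappa_h(t,R_t)e=n^a\,\alpha\cdot\kappa_F(t,R_t)e\ \longrightarrow\ n^a\,\alpha\cdot z\ne0\qquad\text{as }t\uparrow\tau .
\]
Since $\kappa_h(t,R_t)e\to0$, the claim follows.
\end{proof}

\subsection{The size of the caps}

The numerical study in \cite{BLR17} uses an arctangent payoff. Take one such derivative on each of two factors, that is, $h=F_L$ with $d=2$, and let $T=1$. Denote by $M(L)$ the infimum of $\sup\phi-\inf\phi$ over all $x$-independent $\phi\in\cC$ for which $\kappa^\phi_{F_L}$ is singular somewhere. By \eqref{eq:phipsi}, $\sup\phi-\inf\phi$ is the oscillation of the representative agent's endowment in units of her risk tolerance.

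\begin{proposition}\label{prop:caps}
There is a constant $C$ such that $\frac12\ln L-C\le M(L)\le15\ln L$ for all large $L$.
\end{proposition}

\begin{proof}
\step{Upper bound.} Take $r_0=(0,0)$, $r_1=(1,2)$ and $r_2=(2,4+6L^{-2})$. For bounded $s$ we have $L\arctan(s/L)=s-s^3/(3L^2)+O(L^{-4})$, which gives
\[
\vol(\mathbf r)=6L^{-2},\qquad\vol(F_L(\mathbf r))=-6L^{-2}+O(L^{-4}).
\]
The constants in \eqref{eq:det} are uniform in $L$, so $\eps=L^{-5}$ yields $\det\kappa_{F_L}(0)<0$ for large $L$. The determinant then vanishes somewhere, and the oscillation of $\phi$ is $15\ln L$.

\step{Lower bound.} Let $\phi$ have oscillation $M$, and put $\sigma^2=1-t$. The density of $\mu_{t,r}$ with respect to the normal law $\mathcal N(r,\sigma^2I)$ lies between $\exp(-M)$ and $\exp(M)$. Hence $\Cov(Y,Y)\ge\exp(-M)\sigma^2I$. By \eqref{eq:cap}, for $L\ge1$ the function
\[
f(y):=\nabla F_L(r)^{-1}\big(F_L(y)-F_L(r)\big)-(y-r)
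\]
satisfies $|f(y)|\le|y-r|^2\exp(|y-r|)/L$. The Cauchy--Schwarz inequality gives $|\Cov(f(Y),Y)|\le C\exp(M)\sigma^3/L$. By \eqref{eq:cov},
\[
\sigma^2\,\nabla F_L(r)^{-1}\kappa_{F_L}(t,r)=\Cov(Y,Y)+\Cov(f(Y),Y),
\]
and this matrix is invertible whenever $C\exp(2M)<L$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For entropic agents facing one Brownian external factor, monotonicity is exactly what makes a menu work for all endowments. With several factors the same requirement arises in every direction. Among finite Lipschitz, piecewise $C^1$ menus on the external factors, only those that span the forwards meet it, and bounded menus of this regularity never do. Unequal concern rates make the distribution of the endowments matter for prices, so the obstruction appears even in economies without aggregate risk. It shows in the positions and leaves the minimized risks unchanged.

Two questions remain open. We have not classified unbounded menus that depend on the stock; Proposition \ref{prop:key} gives only a necessary condition for them. Also, the proof of Proposition \ref{prop:fwd} uses the quadratic form of the entropic driver, and we do not know for which other convex risk measures the forwards remain universal.

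\appendix
\section{Notation and standard results}

The space $\BMO$ consists of the predictable processes $Z$ for which $\bE[\int_\sigma^T|Z_t|^2\ud t\,|\,\cF_\sigma]$ is bounded uniformly over stopping times $\sigma$. If $\theta\in\BMO$, the stochastic exponential of $-\int\theta\cdot\ud W$ is a martingale bounded in $L^p$ for some $p>1$, and the space $\BMO$ is the same under $\bP$ and $\bP^\theta$; see \cite[Chapters 2 and 3]{Kaz94}. In particular, payoffs of linear growth belong to $L^2(\bP^\theta)$.

\begin{lemma}\label{lem:base}
For $\phi\in\cC$, equation \eqref{eq:pde} has a unique solution that is bounded together with all its derivatives. Let $f$ be a menu as in Assumption \ref{ass:data}. Then $v_f$ is smooth for $t<T$, formula \eqref{eq:flow} holds, and $J_T$ and $\kappa_f$ are bounded uniformly in $(t,x,r)$. The map $\phi\mapsto\kappa^\phi_f(0)$ is continuous on $\cC$. If $f$ has components in $\cC$, then $\kappa_f$ extends continuously to $t=T$ with value $\nabla f$.
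\end{lemma}

\begin{proof}
Replace $\frac12|z|^2$ in \eqref{eq:pde} by a smooth compactly supported function that agrees with it for $|z|\le\|\nabla\phi\|_\infty$. The resulting semilinear heat equation has a unique bounded smooth solution, whose derivatives are bounded in terms of those of $\phi$; see \cite[Chapters IV and V]{LSU68}. Translation invariance and the comparison principle give $|\nabla u|\le\|\nabla\phi\|_\infty$, so $u$ solves \eqref{eq:pde}. Comparison also gives uniqueness and $\|u_n-u\|_\infty\le\|\phi_n-\phi\|_\infty$. By interpolation, $\phi_n\to\phi$ in $\cC$ implies uniform convergence of $\nabla u_n$ and $\nabla^2u_n$.

Equation \eqref{eq:sde} has additive noise and a smooth drift with bounded derivatives. Its solution is pathwise differentiable in $r$ with derivative $J$, which is bounded by Gronwall's lemma. By Girsanov's theorem the law of $(X_T,R_T)$ is equivalent to Lebesgue measure for $t<T$, so this point lies in $O$ almost surely. Dominated convergence gives \eqref{eq:flow}, and for $f$ with components in $\cC$ also the continuity up to $T$. Smoothness of $v_f$ is interior regularity for $\cL v_f=0$. Finally, if $\phi_n\to\phi$, then on a common probability space $R_T$ and $J_T$ converge uniformly by Gronwall's lemma, and dominated convergence in \eqref{eq:flow} gives $\kappa^{\phi_n}_f(0)\to\kappa^\phi_f(0)$.
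\end{proof}

\end{document}
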